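# Sampling Constrained Asynchronous Communication at Unknown Signal Strength: How Lightly One Must Sleep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chandar and Tchamkerten showed that a receiver waiting for a $B$-bit message loses neither rate nor delay if it samples a fraction $\omega(1/B)$ of the channel outputs. Their receiver knows the channel. We show that this sampling rate is in general insufficient when the signal strength is unknown, and we determine the penalty to first order.

Consider any class of finite-alphabet memoryless channels that share a known noise distribution of full support. The strength $D_Q$ of a channel $Q$ is the largest divergence from noise that an input symbol produces. Suppose that the strengths occupy $K\to\infty$ octaves, that the sampling rate $\rho$ tends to zero, and that neither $\rho$ nor the strengths are exponentially small in $B$. Then one receiver can serve the whole class with delay asymptotic to
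$$n^*(Q)+\frac{\log K}{\rho D_Q},$$
where $n^*(Q)$ is the full sampling delay. No receiver improves on this by a constant factor throughout the class, even if it samples adaptively and the transmitter knows the channel. Avoiding a delay penalty therefore requires exactly $\rho=\omega((\log K)/B)$. Our transmitter uses a pilot symbol and an input distribution suited to the channel, and needs no channel knowledge when these are common to the class. We also determine how the penalty can be distributed among strengths, and prove the corresponding result for transient change-detection.

## I. Introduction

A receiver that waits a long time for a rare message should be asleep for most of that time. It often cannot know how strong the signal will be, for instance because it does not know the distance to the sender.

In the model of [2], $B$ bits reach the transmitter at a time uniformly distributed over $A=2^{\beta B}$ instants, and the receiver observes noise whenever nothing is sent. It was shown in [3] that sampling any fixed fraction $\rho$ of the outputs preserves both capacity and delay. Chandar and Tchamkerten [1] lowered this to any $\rho=\omega(1/B)$ and proved that $\rho=o(1/B)$ fails. Their receiver periodically runs a short test and wakes up gradually when the test is positive. The length and the period of the test are chosen for one channel.

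This paper asks whether their result can be made universal. There is reason to expect so. A weaker signal needs a longer test, but its codeword is longer by the same factor, so the rate $\omega(1/B)$ suffices for each strength separately. Moreover, the tests for different strengths can all use the same periodic samples.

The answer is nevertheless negative. Take binary symmetric channels with uniform noise and unknown capacity in $[C_{\min},1]$, where $C_{\min}\to0$ subexponentially in $B$. To decode on all of them within $1+\gamma$ times the full sampling delay, the sampling rate needed is asymptotically
$$\rho^*=\frac{\log\log(1/C_{\min})}{\gamma(1+\beta)B}. \tag{1}$$
Informally, for the general classes described in Section II:

1. The penalty depends on the class only through the number $K$ of octaves that its strengths occupy. It disappears when $K$ is bounded.
2. Spending an extra time $\lambda_k/(\rho D_Q)$ on waking up for channels in octave $k$ is possible essentially when $\sum_k2^{-\lambda_k}\le1$.
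3. The lower bound holds for every adaptive sampling strategy and every code.

The main contribution is the lower bound. Since samples can be shared, one cannot add up the sampling costs of the different strengths. We count instead the *changes* in sampling density. A sampling schedule has room for only a bounded amount of such change, summed over all time scales, and each octave must claim a part of it.

### Related works

The asynchronous model originates in [5]. For a known channel, Li and Tchamkerten [4] strengthened [1] to exact codeword location and to second order. Under full sampling, Polyanskiy [6] showed that universal codes achieve asynchronous capacity.

Banerjee and Veeravalli [7] studied change-detection with observation control and an unknown post-change distribution. At a fixed duty cycle, and under a least favorable distribution assumption, they found no first order loss. For a fixed alternative, Cao [8] proved an additive waiting cost of order $1/\rho$. Jamieson, Haas, and Recht [9] studied unknown signal strength in the search for a biased coin, with bounds that are tight up to logarithmic factors. None of these works gives a lower bound on the sampling rate that grows with the range of strengths.

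The full sampling benchmark of Section III is familiar from multiscale scanning [10]. Iterated logarithms are a known price of unknown scale in sequential and nonparametric testing [11], [12]. There they arise from the false-alarm constraint, whereas here they arise from the sampling constraint.

Lemma 3 adapts an idea from the prediction of arbitrary sequences: at most scales, adjacent windows have similar densities. See Drucker [13], Feige, Koren, and Tennenholtz [14], and Qiao and Valiant [15]. We need a version whose constants do not depend on the density. Our achievability scheme combines the confirmation phases of [1] with the two-threshold decoder of [4] and standard rateless random coding.

### Paper organization

Section II gives the model and the main result, Theorem 2. Section III states its change-detection counterpart, Theorem 3. Section IV proves Theorem 3 and then Theorem 2, which reuses most of the argument.

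## II. Main result: the sampling rate required at unknown signal strength

Logarithms are to base 2. Fix finite alphabets $\mathcal X$ and $\mathcal Y$, an idle symbol $\star\in\mathcal X$ that may be used in codewords, and a noise distribution $P_0$ with
$$p_0=\min_yP_0(y)>0.$$
We consider memoryless channels $Q$ with rows $Q_x=Q(\cdot|x)$ and $Q_\star=P_0$. The *strength* of $Q$ is
$$D_Q=\max_xD(Q_x\|P_0), \tag{2}$$
and is assumed positive.

Fix $\beta>0$ and let $A=2^{\beta B}$, rounded to an integer. A message $m\in\{1,\dots,2^B\}$ arrives at a time $\nu$ uniform on $\{1,\dots,A\}$. An *encoder* assigns to each message a codeword, of any finite length, and a start time $\sigma(\nu,m)\in[\nu,A]$. The input is $\star$ outside the codeword. The outputs are $Y_1,Y_2,\dots$.

A *decoder* decides whether to sample $Y_t$ on the basis of its earlier samples and private randomness. On the same basis it stops at a time $\tau$ and declares a message $\phi$. We write $\mathcal S\subseteq\{1,\dots,\tau\}$ for its set of sampling times.

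For each $B$ let $\mathcal Q_B$ be a class of channels. A *code* for $\mathcal Q_B$ consists of one decoder, together with an encoder for each $Q\in\mathcal Q_B$.

**Definition 1 (Achievable delay).** A delay function $d(Q)=d_B(Q)$ is achievable at sampling rate $\rho=\rho_B$ if there are codes for which
$$\inf_{Q\in\mathcal Q_B}\min_m\ \mathbb P_{Q,m}\big(\phi=m,\ \ \nu\le\tau<\nu+d(Q),\ \ |\mathcal S|\le\rho\tau\big)\longrightarrow1$$
as $B\to\infty$.

For an input distribution $P$, let $PQ$ be the output distribution, $I(P,Q)$ the mutual information, and $D(Q\|P_0|P)=\sum_xP(x)D(Q_x\|P_0)$. The asynchronous capacity [2] and the corresponding delay are
$$C(\beta,Q)=\max_P\min\Big\{I(P,Q),\frac{D(Q\|P_0|P)}{1+\beta}\Big\},\qquad n^*(Q)=\frac B{C(\beta,Q)}. \tag{3}$$
With unit input costs, the known result reads as follows. It is not used in our proofs.

**Theorem 1 (Known channel, [1, Theorem 3]).** *Let $\mathcal Q_B=\{Q\}$ for a fixed channel $Q$, and let $\delta>0$. Delay $(1+\delta)n^*(Q)$ is achievable if $\rho=\omega(1/B)$. No delay $O(B)$ is achievable if $\rho=o(1/B)$.*

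The *octave* of a channel is
$$k(Q)=\lfloor\log(1/D_Q)\rfloor .$$
Let $\mathcal K$ be the set of octaves that occur in $\mathcal Q_B$, and let $K=|\mathcal K|$. We assume
$$\rho\to0,\qquad\rho\ge2^{-o(B)},\qquad\inf_{Q\in\mathcal Q_B}D_Q\ge2^{-o(B)}. \tag{4}$$
The last condition says that $n^*(Q)$ is subexponential, as delays are required to be in [1].

**Definition 2 (Wake-up budgets).** Wake-up budgets are numbers $\lambda_k$, $k\in\mathcal K$, which may depend on $B$ and satisfy $\min_k\lambda_k\to\infty$. The associated delay is
$$T(Q)=n^*(Q)+\frac{\lambda_{k(Q)}}{\rho D_Q}. \tag{5}$$

**Theorem 2 (Unknown channel).** *Assume (4), fix $\delta\in(0,1)$, and let $\{\lambda_k\}$ be wake-up budgets.*

1. *If $(1-\delta)T$ is achievable at sampling rate $\rho$, then $\sum_{k\in\mathcal K}2^{-\lambda_k}\to0$.*
2. *If $\sum_{k\in\mathcal K}2^{-\lambda_k}=O(1)$, then $(1+\delta)T$ is achievable at sampling rate $\rho$. If one symbol attains the maximum in (2) and one input distribution attains the maximum in (3) for all $Q\in\mathcal Q_B$, then the encoder can be chosen independently of $Q$.*

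Up to the factors $1\pm\delta$, the feasible budgets are thus those that satisfy Kraft's inequality. The theorem holds equally along any subsequence of values of $B$.

**Corollary 1 (Minimum sampling rate).** *Assume (4).*

1. *If $K$ is bounded and $\rho=\omega(1/B)$, then $(1+\delta)n^*$ is achievable for every $\delta>0$.*
2. *If $K\to\infty$ and $T(Q)=n^*(Q)+(\log K)/(\rho D_Q)$, then for every $\delta\in(0,1)$ the delay $(1+\delta)T$ is achievable and $(1-\delta)T$ is not. In particular, $(1+\delta)n^*$ is achievable for every $\delta>0$ if and only if $\rho=\omega((\log K)/B)$.*

To obtain the corollary, take $\lambda_k=\sqrt{\rho B}$ in the first case and $\lambda_k=\log K$ in the second, and use $n^*(Q)D_Q=\Theta(B)$ from Lemma 1 below. The penalty cannot be confined to a few channels, since the corollary gives the same penalty for any subclass that meets $K^{1-o(1)}$ octaves.

For the example in the introduction, let $\mathcal X=\{\star,0,1\}$, let $P_0$ be uniform on $\{0,1\}$, and let $Q$ act on inputs $0,1$ as a binary symmetric channel of capacity $C$. Then $D_Q=C$ and $n^*(Q)=(1+\beta)B/C$. The symbol $0$ and the uniform distribution on $\{0,1\}$ are optimal for every $C$, and $K=\log(1/C_{\min})+O(1)$. With $\rho^*$ as in (1), delay $(1+\gamma)n^*$ is therefore achievable when $\rho\ge(1+\delta)\rho^*$, with neither side knowing $C$. It is not achievable when $\rho\le(1-\delta)\rho^*$, even if the transmitter knows $C$.

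## III. Sampling constrained detection of a transient change of unknown strength

### A. Model

There is now no message, and limits are taken as $A\to\infty$. The observations are independent. They have distribution $P_1$ at the instants $\nu\le t<\nu+d(P_1)$, and distribution $P_0$ otherwise. The detector knows only that $P_1$ belongs to a class $\mathcal P_A$. It must stop while the change is in progress.

**Definition 3 (Achievable detection delay).** The function $d(P_1)$ is achievable at sampling rate $\rho$ if there are detectors for which
$$\inf_{P_1\in\mathcal P_A}\mathbb P_{P_1}\big(\nu\le\tau<\nu+d(P_1),\ \ |\mathcal S|\le\rho\tau\big)\longrightarrow1 .$$

We identify $P_1$ with the channel $Q$ that has inputs $\{\star,a\}$ and $Q_a=P_1$, so that $D_Q=D(P_1\|P_0)$. Octaves, budgets, and $T$ are defined as before, now with
$$n^*(Q)=\frac{\log(AD_Q)}{D_Q}. \tag{6}$$
Much weaker signals are allowed here. For a fixed $\kappa\in(0,1)$ we assume
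$$\rho\to0,\qquad\rho\ge A^{-o(1)},\qquad\inf_{P_1\in\mathcal P_A}D(P_1\|P_0)\ge A^{-\kappa}. \tag{7}$$

### B. Results

**Theorem 3 (Detection, unknown strength).** *Assume (7), fix $\delta\in(0,1)$, and let $\{\lambda_k\}$ be wake-up budgets.*

1. *If $(1-\delta)T$ is achievable at sampling rate $\rho$, then $\sum_k2^{-\lambda_k}\to0$.*
2. *If $\sum_k2^{-\lambda_k}=O(1)$, then $(1+\delta)T$ is achievable at sampling rate $\rho$.*

**Corollary 2 (Detecting all changes).** *Let $\mathcal P_A$ contain all distributions with $D(P_1\|P_0)\ge A^{-\kappa}$. Fix $\gamma,s>0$ and let*
$$\rho=s\,\frac{\log\log A}{\gamma(1-\kappa)\log A}.$$
*Then $(1+\gamma)n^*$ is achievable if $s>1$ and is not achievable if $s<1$.*

Indeed, for fixed $\gamma'>0$ the budgets $\lambda_k=\rho\gamma'(\log A-k)$ give $T=(1+\gamma'+o(1))n^*$. Summing the geometric series gives
$$\sum_k2^{-\lambda_k}=(\log A)^{1-s\gamma'/\gamma+o(1)}.$$
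Take $\gamma'$ slightly below $\gamma$ if $s>1$, and slightly above $\gamma$ if $s<1$.

By comparison, any single member of this class can be detected at sampling rate $\omega(1/\log A)$ with no first order delay penalty.

## IV. Proofs

### Conventions

Put $L=\log A$. The letter $c$ denotes positive constants that depend only on the alphabets, $P_0$, $\beta$, and $\kappa$, and that may change from line to line. Asymptotic notation is uniform over channels and messages. Its constants may also depend on the fixed parameters $\delta,\eta,\theta$ below.

We write $\mathbb P_0$ for the pure noise law, and $\mathbb P_{m,t}$ for the law given message $m$ and $\nu=t$. In the detection problem there is a single message, and $\phi=m$ always holds.

Condition (4) implies the bounds in (7), say with $\kappa=1/2$. In both problems $K=O(L)$, and $D_Q\le\log(1/p_0)$.

### Two elementary lemmas

**Lemma 1.** *Let $D=D_Q$ and let $a$ attain the maximum in (2).*

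1. *For all $x,y$ we have $|Q_x(y)-P_0(y)|\le\sqrt D$. Also $D\le c\|Q_a-P_0\|_1^2$.*
2. *For every $x$ and every input distribution $P$,*
$$\mathbb E_{Q_x}\Big[\log^2\frac{Q_x}{P_0}\Big]\le cD,\qquad\sum_xP(x)\,\mathbb E_{Q_x}\Big[\log^2\frac{Q_x}{PQ}\Big]\le cD.$$
3. *In both problems, $L/(cD)\le n^*(Q)\le cL/D$.*

*Proof.* Part 1 follows from Pinsker's inequality and from $D(\cdot\|\cdot)\le(\log e)\chi^2(\cdot\|\cdot)$.

For part 2, the inequality $z\ln^2z\le(z-1)^2$ bounds each second moment by a constant times the corresponding $\chi^2$-divergence. Part 1 then gives the first claim. It also gives the second when $\sqrt D\le p_0/2$, since then $PQ\ge p_0/2$. Otherwise, $\sum_xP(x)\chi^2(Q_x\|PQ)\le|\mathcal Y|\le cD$.

For detection, part 3 follows from (6) and (7). For communication, $C(\beta,Q)\le D$. The uniform distribution on $\{\star,a\}$ gives $C(\beta,Q)\ge D/c$, by Pinsker's inequality and part 1. ∎

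In particular,
$$\lambda_{k(Q)}\le2\log L\quad\Longrightarrow\quad T(Q)\le2^{o(L)}/D_Q\le A^{\kappa+o(1)}. \tag{8}$$

**Lemma 2 (Change of measure).** *Let the $Y_j$ be independent, with laws $W_j$ under $\mathbb P$ and $R_j$ under $\mathbb P'$, where $W_j\ll R_j$ and $W_j=R_j$ for all but finitely many $j$. Let $G$ be an event determined by the decoder's samples and randomness. Suppose that on $G$,*
$$\sum_{j\in\mathcal S}D(W_j\|R_j)\le h,\qquad\sum_{j\in\mathcal S}\mathbb E_{W_j}\Big[\log^2\frac{W_j}{R_j}\Big]\le v.$$
*Then $\mathbb P(G)\le2^{h+z}\,\mathbb P'(G)+v/z^2$ for every $z>0$.*

*Proof.* The log-likelihood ratio of the decoder's observations is $\Lambda=\sum_{j\in\mathcal S}\log(W_j/R_j)(Y_j)$. Hence $\mathbb P(G,\Lambda\le h+z)\le2^{h+z}\mathbb P'(G)$.

The decision to sample $Y_j$ precedes $Y_j$, so the centered terms of $\Lambda$ form a martingale under $\mathbb P$. Stop it just before the first sample that would take the sum of second moments above $v$. The stopped martingale has variance at most $v$, and it exceeds $z$ on $G\cap\{\Lambda>h+z\}$. Chebyshev's inequality completes the proof. ∎

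### A. Proof of Theorem 3: Converse

Everything up to (15) applies to both detection and communication.

Let $\eta=\delta/5$ and $\mu=(1+\eta)\rho$. Suppose that $(1-\delta)T$ is achievable and that, along a subsequence, $\sum_k2^{-\lambda_k}$ is bounded away from zero. We work along this subsequence.

Octaves with $\lambda_k>2\log L$ contribute $O(1/L)$ to the sum, and we discard them. In each remaining octave we keep one channel, whose strength we call $D_k$.

By (8), success on any of these channels implies $\tau\le(1+\eta)A$ and $|\mathcal S|\le\mu A$. We may therefore forbid further samples, without affecting success, and assume that always
$$\mathcal S\subseteq\{1,\dots,2A\},\qquad|\mathcal S|\le\mu A. \tag{9}$$

For integers $t$ and $w\ge1$, let $N_w(t)=|\mathcal S\cap[t,t+w)|$. Call $t$ a *$w$-surge* if
$$N_w(t-w)\le(1+\eta)\mu w\quad\text{and}\quad N_w(t)>(1+2\eta)\mu w .$$
The following deterministic lemma is proved at the end of this subsection.

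**Lemma 3.** *Let $\mathcal S$ satisfy (9) and let $b\ge1$ be an integer. There are at most $576A/\eta^2$ pairs $(t,w)$ such that $w\in\{b,2b,4b,\dots\}$, $w\le A$, and $t$ is a $w$-surge.*

**A time scale for each octave.** Let $g=\lceil1/\eta\rceil$ and
$$\mathcal W=\{b2^i:\ g\le b<2g,\ i\ge0\}.$$
Consecutive elements of $\mathcal W$ have ratio at most $1+\eta$. Let $w_k$ be the largest element not exceeding $(1-3\eta)\lambda_k/(\mu D_k)$, a quantity that tends to infinity. Then
$$(1-\delta)\frac{\lambda_k}{\rho D_k}\le w_k\le\frac{\lambda_k}{\rho D_k},\qquad(1+2\eta)\mu w_k\le(1-\eta)\frac{\lambda_k}{D_k}. \tag{10}$$
By (8), $w_k\le A$. Define
$$\pi(w)=\frac1A\sum_{t=1}^A\mathbb P_0(t\text{ is a }w\text{-surge}).$$
Applying Lemma 3 to each of the $g$ values of $b$ gives
$$\sum_{w\in\mathcal W,\ w\le A}\pi(w)=O(1). \tag{11}$$

**An octave with few surges.** Several octaves may share a scale. However, by (10), $w_k=w$ implies
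$$\rho w2^{-k-1}\le\lambda_k\le\rho w2^{-k}/(1-\delta).$$
Thus an interval $[y,2y)$ contains $\lambda_k$ for only $O(1)$ of the octaves with $w_k=w$. Since $\min_k\lambda_k\to\infty$, it follows that $\sum_{k:w_k=w}2^{-\eta\lambda_k/2}=o(1)$, uniformly in $w$. Together with (11), this gives
$$\sum_k2^{-\lambda_k}\cdot\pi(w_k)2^{(1-\eta/2)\lambda_k}=o(1).$$
The weights $2^{-\lambda_k}$ have a sum bounded away from zero. Hence some octave $k$, depending on $A$, satisfies
$$\pi(w_k)2^{(1-\eta/2)\lambda_k}=o(1). \tag{12}$$
Fix this octave and its channel $Q$, and drop the subscript $k$.

**The signal does not cause a surge.** Put $u=(1+2\eta)\mu w$. Whether $t$ is a $w$-surge is settled once the decoder takes its $(\lfloor u\rfloor+1)$-th sample in $[t,t+w)$, or once this window ends. Apply Lemma 2 to the decoder halted at that moment, with $\mathbb P'=\mathbb P_0$ and $z=\eta\lambda/4$.

At most $u+1$ of its samples carry signal. By (10) and Lemma 1 we may take $h=(1-\eta)\lambda+O(1)$ and $v=O(\lambda)$. Thus
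$$\mathbb P_{m,t}(t\text{ is a }w\text{-surge})\le2^{(1-\eta/2)\lambda}\,\mathbb P_0(t\text{ is a }w\text{-surge})+O(1/\lambda).$$
Average over $t$ and use (12). For every message, $\nu$ is a $w$-surge with probability $o(1)$.

The count $N_w(t-w)$ has the same law under $\mathbb P_{m,t}$ as under $\mathbb P_0$. Also $\sum_tN_w(t-w)\le w|\mathcal S|\le\mu wA$. So $N_w(\nu-w)$ has mean at most $\mu w$. By Markov's inequality, it is at most $(1+\eta)\mu w$ with probability at least $\eta/2$. When this happens and $\nu$ is not a surge, $N_w(\nu)\le u$. Therefore
$$\mathbb P_{Q,m}\big(N_w(\nu)\le\lambda/D\big)\ge\eta/2-o(1). \tag{13}$$

**Too little time remains.** Let $\ell=\lceil(1-\delta)n^*(Q)\rceil$, so that $(1-\delta)T(Q)\le w+\ell$ by (10). Define
$$H_{m,t}=\{\phi=m,\ \ t\le\tau<t+w+\ell,\ \ N_w(t)\le\lambda/D\}.$$
Achievability and (13) give, for every $m$,
$$\frac1A\sum_{t=1}^A\mathbb P_{m,t}(H_{m,t})\ge\eta/2-o(1). \tag{14}$$
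An outcome belongs to at most $w+\ell$ of these events, so
$$\sum_{m,t}\mathbb P_0(H_{m,t})\le w+\ell\le2^{o(L)}/D. \tag{15}$$

Now specialize to detection. On $H_{m,t}$ at most $\lambda/D+\ell$ samples carry signal. Apply Lemma 2 with
$$h=\lambda+\ell D=(1-\delta)\log(AD)+o(L),\qquad v=O(L),\qquad z=L^{2/3}.$$
By (15), the left side of (14) is at most $2^{o(L)}(AD)^{-\delta}+o(1)$. This tends to zero because $AD\ge A^{1-\kappa}$, which contradicts (14). ∎

*Proof of Lemma 3.* Define
$$\Phi(w)=\sum_{t\in\mathbb Z}\sqrt{\frac{N_w(t)}{\mu w}}.$$
For $w\le2A$ there are at most $4A$ nonzero terms, and $\sum_tN_w(t)=w|\mathcal S|$. The Cauchy–Schwarz inequality gives $0\le\Phi(w)\le2A$.

Write $f_t=N_w(t-w)/(\mu w)$ and $f'_t=N_w(t)/(\mu w)$. Since $N_{2w}(t-w)=N_w(t-w)+N_w(t)$,
$$\Phi(2w)-\Phi(w)=\sum_t\left(\sqrt{\frac{f_t+f'_t}2}-\frac{\sqrt{f_t}+\sqrt{f'_t}}2\right).$$
Every term is nonnegative by concavity. At a surge we have $f'_t\ge1$ and $f_t/f'_t\le1-\eta/3$. Multiplying by the conjugate shows that the corresponding term is at least
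$$\frac{\big(\sqrt{f'_t}-\sqrt{f_t}\big)^2}{8\sqrt{f'_t}}\ge\frac18\Big(1-\sqrt{1-\eta/3}\Big)^2\ge\frac{\eta^2}{288}.$$
The differences $\Phi(2w)-\Phi(w)$ telescope over $w=b,2b,4b,\dots\le A$, and their sum is at most $2A$. ∎

### B. Proof of Theorem 3: Achievability

Everything except the final test applies to both problems.

Replace $\lambda_k$ by $\min\{\lambda_k,2\log L\}$. This keeps $\sum_k2^{-\lambda_k}$ bounded, does not increase $T$, and makes (8) available. Let $\eta=\delta/10$, and let $\theta\in(0,1/2)$ be a constant that is sufficiently small in terms of $\eta$.

**Cells.** For each $Q$ choose a symbol $a_Q$ attaining (2). For communication, also choose an input distribution $P_Q$ attaining (3). Use common choices if they exist. By Lemma 1, the following quantities are bounded within octave $k$, uniformly in $k$:
$$2^{k/2}\big(Q_x(y)-P_0(y)\big),\qquad P_Q(x),\qquad\log(2^kD_Q),\qquad\log\big(2^{-k}n^*(Q)/L\big).$$
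Split each octave into $O(1)$ *cells* on which $a_Q$ is constant and each of these quantities varies by at most $\theta^2$.

Choose a representative $Q'$ in each cell, and write $D,n^*,a,P,\lambda$ for its parameters. Define
$$V_x=(1-\theta)Q'_x+\theta P_0,\qquad Z(x,y)=\log\frac{V_x(y)}{P_0(y)}.$$
For $Q$ in the cell, $|Q_x(y)-V_x(y)|\le2\theta2^{-k/2}$ and $V_x(y)\ge\theta p_0$. The $\chi^2$ bound and Lemma 1 give
$$D(Q_x\|V_x)\le c\theta D,\qquad|Z(x,y)|=O(\sqrt D). \tag{16}$$
The mean of $Z(x,Y)$ under $Q_x$ is $D(Q_x\|P_0)-D(Q_x\|V_x)$. So, for $\theta$ small,
$$\mathbb E_{Q_a}Z(a,Y)\ge(1-\eta)D. \tag{17}$$
Under noise,
$$\mathbb E_{P_0}2^{Z(x,Y)}=1,\qquad\mathbb E_{P_0}Z(a,Y)=-D(P_0\|V_a)\le-D/c, \tag{18}$$
where the inequality follows from Pinsker's inequality and Lemma 1.

**Sampling procedure.** Let $g=\lceil1/\eta\rceil$, and let $\Delta$ be the smallest multiple of $g$ that is at least $(1+\eta)/\rho$. Call $t\ge1$ a *pilot instant* if $t\equiv A\pmod g$, and a *baseline instant* if $t\equiv A\pmod\Delta$.

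All baseline instants are sampled. Each cell starts a *trial* at the $q$-th, $2q$-th, $3q$-th, … baseline instants, where $q=\lceil\eta\lambda/D\rceil$. Trials run concurrently, and an output is sampled whenever some trial requests it. A trial has three phases.

1. **Screening.** Add up $Z(a,Y_t)$ over $r=\lceil(1+4\eta)\lambda/D\rceil$ consecutive baseline instants. Abandon the trial unless the sum is at least $(1+\eta)\lambda$.
2. **Confirmation.** Sample each subsequent pilot instant, and add up $Z(a,Y_t)$ starting from zero. Abandon the trial if the sum falls below $-\lambda$. Move on as soon as it reaches $\log L$.
3. **Block sampling.** Sample the next $\ell=\lceil(1+4\eta)n^*\rceil$ non-pilot instants, and apply a final test to this block.

We analyze the trials as if the receiver never stopped.

**Delay.** Let the true channel be $Q$. Suppose that $a=a_Q$ is sent at all pilot instants in $[\nu,\nu+(1+\delta)T(Q))$. Consider the first trial of the cell of $Q$ that starts at or after $\nu$.

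By (16) and (17), its screening sum has mean at least $(1+2\eta)\lambda$ and variance $O(\lambda)$. Screening thus succeeds with probability $1-o(1)$.

By (16), (17), and Hoeffding's lemma, there is a constant $s>0$ such that $\mathbb E_{Q_a}2^{-sZ(a,Y)}\le1$. By the maximal inequality for nonnegative supermartingales, the confirmation sum falls below $-\lambda$ with probability at most $2^{-s\lambda}$. After $\lceil4(\log L)/D\rceil$ terms the unstopped sum has mean at least $3\log L$ and variance $O(\log L)$. So confirmation succeeds within time $o(n^*)$ with probability $1-o(1)$.

On these events, the time from $\nu$ to the end of the block is at most
$$(q+r)\Delta+o(n^*)+\frac\ell{1-\eta}+2\le(1+7\eta)\Big(\frac\lambda{\rho D}+n^*\Big)<(1+\delta)T(Q). \tag{19}$$
The position of the block depends only on outputs at pilot instants. Given the inputs, it is therefore independent of the outputs at non-pilot instants.

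**Sampling rate.** Under $\mathbb P_0$, a trial passes screening with probability at most $2^{-(1+\eta)\lambda}$, by (18). Confirmation uses fresh outputs. By (16), (18), and Wald's identity, it takes $O(\lambda/D)$ samples on average. It succeeds with probability at most $1/L$, in which case $O(L/D)$ more samples follow. A trial therefore requests on average
$$O\big(2^{-(1+\eta)\lambda}\lambda/D\big)$$
samples beyond the baseline.

A cell starts at most $(t/\Delta+1)/q$ trials by time $t$. The expected number of non-baseline samples up to time $t$ is thus at most
$$(t/\Delta+1)\cdot O\Big(\sum_k2^{-(1+\eta)\lambda_k}\Big)=(t/\Delta+1)\cdot o(1).$$

Before $\nu$ the outputs are pure noise. So, with probability $1-o(1)$, we have $\nu\ge A/L$ and the number of samples before $\nu$ is at most
$$(1+\eta/2)\frac\nu\Delta\le\frac{1+\eta/2}{1+\eta}\,\rho\nu .$$
If $\nu\le\tau<\nu+(1+\delta)T(Q)$, then by (8) only $o(\rho A/L)$ further samples are taken. Hence $|\mathcal S|\le\rho\tau$ whenever the receiver stops in this interval, except on an event of probability $o(1)$.

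**Final test for detection.** Stop if the sum of $Z(a,Y_t)$ over the block is at least $(1+\eta)\log(AD)$.

A cell starts at most $A/q\le AD$ trials by time $A$. Under noise, each passes this test with probability at most $(AD)^{-(1+\eta)}$. There are $O(L)$ cells, so
$$\mathbb P(\tau<\nu)\le O(L)\,A^{-\eta(1-\kappa)}=o(1).$$
For the trial in (19), the block sum has mean at least $(1+2\eta)\log(AD)$ and variance $O(L)$. It passes with probability $1-o(1)$. ∎

### C. Discussion

The scheme lets all octaves share the baseline samples, but pays separately for their false wake-ups. One might try to share these too. For example, a false wake-up at a long time scale could raise the sampling rate evenly over a long window, which would help all shorter scales inside it. The converse shows that no such arrangement gains anything to first order. However the extra samples are reused, waking up changes the sampling density at the scale concerned, and Lemma 3 counts that change.

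The square root in $\Phi$ matters. The quadratic potential usual in density prediction would replace the right side of (11) by $O(1/\rho)$. At the sampling rates of interest, this loss would erase the bound.

### D. Proof of Theorem 2

#### 1) Converse

Suppose that part 1 fails. Section IV-A gives a channel $Q$ for which (14) and (15) hold. By (4) and (8), $w+\ell=2^{o(B)}$, and also $\lambda=o(B)$.

For each pair $(m,t)$, let $P=P_{m,t}$ be the empirical distribution of the $\ell$ inputs in $[t+w,t+w+\ell)$, idle symbols included. By (3), at least one of the following holds:
$$\ell D(Q\|P_0|P)\le(1-\delta)(1+\beta)B+O(1), \tag{20}$$
$$\ell I(P,Q)\le(1-\delta)B+O(1). \tag{21}$$
On $H_{m,t}$, at most $\lambda/D$ samples outside this block carry signal. In each case we apply Lemma 2 with $z=B^{2/3}$. Lemma 1 allows $v=O(B)$.

If (20) holds, compare with $\mathbb P_0$ to get
$$\mathbb P_{m,t}(H_{m,t})\le2^{(1-\delta)(1+\beta)B+o(B)}\,\mathbb P_0(H_{m,t})+o(1).$$
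By (15), the probabilities on the right sum to at most $2^{o(B)}$.

If (21) holds, compare with the law $\mathbb P'_{t,P}$ under which the outputs have distribution $PQ$ on the block and $P_0$ elsewhere. This gives
$$\mathbb P_{m,t}(H_{m,t})\le2^{(1-\delta)B+o(B)}\,\mathbb P'_{t,P}(H_{m,t})+o(1).$$
For fixed $t$, the events $H_{m,t}$ are disjoint. There are at most $(\ell+1)^{|\mathcal X|}=2^{o(B)}$ possible $P$. So the probabilities on the right sum to at most $A2^{o(B)}$.

Averaging over all $2^BA$ pairs gives
$$\frac1{2^BA}\sum_{m,t}\mathbb P_{m,t}(H_{m,t})\le2^{-\delta(1+\beta)B+o(B)}+2^{-\delta B+o(B)}+o(1),$$
which contradicts (14). ∎

With $w=0$ and $\lambda=0$, this last step shows that $(1-\delta)n^*$ is not achievable even with full sampling and a known channel. The same holds for detection. Thus $n^*$ remains the correct benchmark for the weak signals considered here.

#### 2) Achievability

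We use the cells and the sampling procedure of Section IV-B.

**Codewords and transmission time.** Let $n=\lceil(1+\delta)\sup_QT(Q)\rceil$, so that $n=2^{o(B)}$. Transmission starts at the first pilot instant $\sigma\ge\nu$, which is at most $A$.

For each distinct pair $(a,P)$ among the cells, draw a codebook of $2^{B+1}$ codewords of length $n$. Each codeword has $a$ at the pilot instants. Its other entries, the *data symbols*, have distribution $P$. All data symbols in all codebooks are independent.

The transmitter uses the codebook of the cell that contains $Q$. When $(a_Q,P_Q)$ is common to the class, there is only one codebook.

**Final test.** For a cell, put
$$J(x,y)=\log\frac{V_x(y)}{PV(y)}.$$
As in (16), $|J(x,y)|=O(\sqrt D)$. A trial with block $y_1,\dots,y_\ell$ *accepts* message $m'$ if the codeword of $m'$ in the cell's codebook has a run $x_1,\dots,x_\ell$ of consecutive data symbols such that
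$$\sum_iZ(x_i,y_i)\ge(1+\eta)(1+\beta)B,\qquad\sum_iJ(x_i,y_i)\ge(1+\eta)B. \tag{22}$$
The decoder stops at the first acceptance and declares an accepted message. If there is none by time $A+n$, it stops and declares an arbitrary message.

**Acceptance before transmission.** By (18), pure noise satisfies the first inequality in (22) for a given run with probability at most $2^{-(1+\eta)(1+\beta)B}$. Take a union bound over $O(B)$ cells, at most $A$ trials per cell, and at most $n2^{B+1}$ runs. For any codebooks, acceptance before $\sigma$ has probability $o(1)$.

**Acceptance of the sent message.** Call $m$ *regular* if, for every cell, every run of $\ell$ data symbols in the corresponding codeword of $m$ has empirical distribution within $\theta^2$ of $P$ in each entry. Since $\ell=\Omega(B)$ and $n=2^{o(B)}$, Hoeffding's inequality shows that $m$ is regular with probability $1-o(1)$.

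Let a regular $m$ be sent over $Q$. Consider the trial in (19), and condition on the pilot outputs. The run sent during its block has an empirical distribution $\hat P$ within $2\theta^2$ of $P_Q$. By (16), the per-symbol means of the two sums in (22) satisfy
$$\sum_x\hat P(x)\big[D(Q_x\|P_0)-D(Q_x\|V_x)\big]\ge D(Q\|P_0|P_Q)-c\theta D,$$
$$\sum_x\hat P(x)\big[D(Q_x\|PV)-D(Q_x\|V_x)\big]\ge I(P_Q,Q)-c\theta D.$$
The second line uses $D(Q_x\|PV)\le cD/\theta$, from the $\chi^2$ bound, and $\sum_xP_Q(x)D(Q_x\|PV)\ge I(P_Q,Q)$.

By (3), $D(Q\|P_0|P_Q)\ge(1+\beta)B/n^*(Q)$ and $I(P_Q,Q)\ge B/n^*(Q)$. Also $D\le cB/n^*$ and $n^*(Q)\le2^{\theta^2}n^*$. For $\theta$ small, the two sums therefore have means at least $(1+2\eta)(1+\beta)B$ and $(1+2\eta)B$. Their variances are $O(B)$. So this trial accepts $m$ with probability $1-o(1)$, uniformly in $Q$.

**Acceptance of another message.** Suppose that the codeword of $m$ in codebook $\mathcal C$ is sent over a channel $Q$. Let $e(m,\mathcal C,Q)$ be the probability that the test of some cell would accept some $m'\ne m$ on some block of consecutive non-pilot instants ending in $[\sigma,\sigma+n)$. We extend the noise to nonpositive times, so that this probability does not depend on $\sigma$.

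In the random ensemble, the codewords of $m'\ne m$ are independent of the outputs, and $\sum_xP(x)2^{J(x,y)}=1$ for every $y$. Markov's inequality and a union bound give
$$\mathbb E\,e(m,\mathcal C,Q)\le O(B)\,n^2\,2^{B+1}\,2^{-(1+\eta)B}=2^{-\eta B+o(B)}. \tag{23}$$

**One code for the whole class.** Let $\mathcal G$ be the set of channels with idle row $P_0$ whose other entries are multiples of $n^{-2}$. Then $|\mathcal G|=2^{o(B)}$. Every channel in $\mathcal Q_B$ is within $n^{-2}$, entrywise, of a member of $\mathcal G$. Since only $n$ outputs carry signal, replacing it by that member changes $e(m,\mathcal C,Q)$ by at most $|\mathcal Y|/n$.

Define
$$\xi_m=\mathbf 1\{m\text{ is not regular}\}+\sum_{\mathcal C}\sum_{Q\in\mathcal G}e(m,\mathcal C,Q).$$
By (23), $\mathbb E\xi_m=o(1)$. Fix codebooks for which the average of $\xi_m$ over messages is $o(1)$, and keep the $2^B$ messages with the smallest $\xi_m$. These messages are regular, and $e(m,\mathcal C,Q)=o(1)$ for each of them, uniformly over $\mathcal Q_B$. Deleting the other messages can only remove wrong acceptances.

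Thus, uniformly in $Q$ and $m$, with probability $1-o(1)$ nothing is accepted before $\sigma$, no wrong message is accepted during the codeword, and $m$ is accepted before $\nu+(1+\delta)T(Q)$. The sampling rate was verified in Section IV-B. ∎

## V. Conclusion

For finite alphabets and a known noise distribution of full support, the sampling rate $\omega(1/B)$ of [1] extends to unknown channels whose strengths occupy boundedly many octaves. When they occupy $K\to\infty$ octaves and (4) holds, the requirement becomes $\omega((\log K)/B)$. At lower rates the additional delay is $(\log K)/(\rho D_Q)$ to first order. It can be redistributed among strengths only as Kraft's inequality permits. Second order terms, and the case where the noise distribution is also unknown, are not treated here.
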